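\documentclass{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\rd}{{\rm d}}
\newcommand{\e}{\varepsilon}
\newcommand{\bR}{\mathbb R}
\newcommand{\bZ}{\mathbb Z}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bF}{\mathbb F}
\newcommand{\bL}{\mathbb L}
\newcommand{\bN}{\mathbb N}
\newcommand{\bD}{\mathbb D}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cO}{\mathcal O}
\newcommand{\mz}{\mathfrak z}
\newcommand{\mt}{\mathfrak t}
\newcommand{\step}[1]{\smallskip\noindent$\mathbf{#1^0.}$\ }
\newcommand{\para}[1]{\smallskip\noindent{\bf #1}\ }
\newcommand{\epr}{\hfill$\blacksquare$\medskip\par}

\begin{document}

\title[The $\bL_2$-norm in unknown coordinates]{Minimax and adaptive estimation of the $\bL_2$-norm of a probability density when the coordinates of anisotropy are unknown}
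\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We estimate the $\bL_2$-norm of a density $f=g\circ\Phi$ on $\bR^d$, where $g$ lies in an anisotropic Nikolskii class and $\Phi$ is an unknown diffeomorphism of smoothness $\gamma$. Cleanthous, Georgiadis and Lepski showed that unknown exponents of anisotropy cost a logarithmic factor. We show that unknown coordinates cost a power of the sample size. This happens even when they change neither the order of the metric entropy of the class nor the rate at which $f$ can be estimated.

For compactly supported densities we find the minimax rate and the threshold for $\sqrt n$-estimation, for all smoothness indices if $d\le4$ and under one restriction if $d\ge5$. The bounds match up to constants, except for a logarithmic gap at $d$ values of $\gamma$. For $\gamma\le2$ anisotropy is of no use. Whenever it improves the rate, a single estimator adapts to all smoothness indices without logarithmic loss. For densities with unrestricted support, the parametric zone shrinks to that of the isotropic class, however smooth $\Phi$ is.
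\end{abstract}

\maketitle

\section{Introduction}

Let $X_1,\ldots,X_n$ be independent random vectors in $\bR^d$, $d\ge2$, with density $f$. The quantity to be estimated is $\|f\|_2$. For an estimator $\widetilde F$ and a set of densities $\bF$ write
$$
\cR_n[\widetilde F,\bF]=\sup_{f\in\bF}\Big(\bE_f\big[\widetilde F-\|f\|_2\big]^2\Big)^{1/2},\qquad \cR_n[\bF]=\inf_{\widetilde F}\cR_n[\widetilde F,\bF].
$$

\para{Known coordinates.} Suppose that $f$ is bounded and has smoothness $\beta_j$ along the $j$-th axis, measured in $\bL_{r_j}$ with $r_j\ge2$. We always order the indices so that $\beta_1\le\cdots\le\beta_d$, and we put
$$
\frac1\beta=\sum_{j=1}^d\frac1{\beta_j},\qquad \mz(\nu)=\frac12\wedge\frac4{4+\nu}.
$$
For densities supported in a fixed cube the minimax rate is $n^{-\mz(1/\beta)}$. This goes back to \cite{BR,BM,L96}; see \cite[Section 4.2]{GL2}. Goldenshluger and Lepski \cite{GL1,GL2} found the rates when the support is unrestricted. Cleanthous, Georgiadis and Lepski \cite{CGL1,CGL2} proved that adaptation to $\vec\beta$ and $\vec r$ then costs at most a logarithmic factor. As in the univariate case \cite{EL}, such a factor cannot be avoided in general.

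These anisotropic results assume that the directions of smoothness are known. The functional $\|f\|_2$, however, singles out no direction, and there is seldom a reason for $f$ to be aligned with the axes in which the data were recorded.

\para{Unknown coordinates.} We assume only that
\begin{equation}\label{eq:model}
f=g\circ\Phi,
\end{equation}
where $g$ has smoothness $\vec\beta$ and $\Phi$ is an unknown diffeomorphism of H\"older smoothness $\gamma>1$. Define
\begin{gather}
\nu_1=\min_{\frac1{\gamma\beta_1}\le y\le\frac1{\beta_1}}\bigg\{\sum_{j=1}^d\Big(\frac1{\beta_j}\vee y\Big)+\frac d{\gamma-1}\Big(\frac1{\beta_1}-y\Big)\bigg\},\label{eq:nu1}\\
\nu_2=\frac1\beta+\frac d{\gamma\beta_1},\qquad \nu_3=\frac{2d}{\gamma\beta_1},\qquad \nu=\nu_1\wedge(\nu_2\vee\nu_3).\label{eq:nu}
\end{gather}
Our main result, Theorem \ref{th:minimax}, says that for compactly supported densities the minimax rate is
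$$
n^{-\mz(\nu)}.
$$
The lower bound is proved for all values of the parameters, with a logarithmic loss at $d$ values of $\gamma$. The upper bound is proved if $d\le4$, or $\beta_1<1$, or $\beta_d<\gamma$. Three consequences should be stressed.

\begin{itemize}
\item One has $\nu>1/\beta$ for every finite $\gamma$, unless all $\beta_j$ are equal. In the nonparametric regime, unknown coordinates therefore have a polynomial price. For $\gamma\le2$ the rate is that of an isotropic class of smoothness $\beta_1$.
\item Estimation at the rate $n^{-1/2}$ is possible exactly when $\nu\le4$. For $d=2$ and $\vec\beta=(2/5,1)$ it is possible in known coordinates. In unknown coordinates it is possible if and only if $\gamma\ge7$, although $g$ need not be differentiable. Estimation of $f$ itself is unaffected as soon as $\gamma>5/2$.
\item When $\nu<d/\beta_1$, the logarithmic price for adaptation disappears (Theorem \ref{th:adaptive}).
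\end{itemize}

The reason for the polynomial price can be described informally. Suppose that one uses $D$ cells and has $e^H$ candidates for $\Phi$. The stochastic part of the squared error of a density estimator is of order $(D+H)/n$, so $H$ is negligible when $H\le D$. The stochastic error in estimating $\|f\|_2^2$ contains the term $(\sqrt{DH}+H)/n$, in which $H$ is never negligible. The main difficulty is to prove that no procedure avoids this product.

\para{Related work and borrowed ideas.} Estimation of a composite function is studied by Juditsky, Lepski and Tsybakov \cite{JLT} and by Baraud and Birg\'e \cite{BB}. Density estimation under an unknown linear change of coordinates is treated in \cite{LR,ADD}, and anisotropy along an unknown manifold in \cite{BRR}. These papers estimate the function itself. We know of no published minimax rates for a nonlinear functional in the model \eqref{eq:model}.

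Our estimator is a maximum of penalized projection $U$-statistics, as in Laurent and Massart \cite{LM} and Laurent \cite{L05}. The inner function is discretized as in \cite{BB}. The need to treat sparsely occupied cells with care is a point made in \cite{CGL2}. The lower bound uses Ingster's second moment method \cite{IS}. A prior whose two independent copies rarely agree appears, for paths in graphs, in \cite{ACHZ}. The moment induction in Section \ref{sec:proof-deform} is modelled on the treatment of local times by local nondeterminism \cite{Berman,Pitt}. Lemma \ref{lem:shear} is a variant of the Plancherel computation behind the shearlet transform \cite{KL}. The principal new tool is Theorem \ref{th:deform}, an exponential inequality for randomly deformed functions.

\section{Selection rule and oracle inequality.}\label{sec:rule}

Fix $M\ge2$, $Q\ge1$ and an integer $b\ge2$. Let $\Omega=[-4,4]^d$ and $\Omega^*=[-4-M\sqrt d,4+M\sqrt d]^d$. Denote by $\mathfrak F$ the set of densities $f\le Q$ that vanish outside $\Omega$. On $\mathfrak F$ one has $8^{-d}\le\|f\|_2^2\le Q$. The letters $c,C$ denote positive constants, which may change from line to line and never depend on $n$ or $f$. Put
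$$
Z_n(\varphi)=\frac1n\sum_i\varphi(X_i)-\int\varphi f.
$$

\begin{definition}
Let $\gamma>1$ and $k=\lceil\gamma\rceil-1$. A bijection $\Phi$ of $\bR^d$ belongs to $\bD_\gamma(M)$ if
\begin{itemize}
\item $|\Phi(0)|\le M$, and both $\Phi$ and $\Phi^{-1}$ are $M$-Lipschitz;
\item the partial derivatives of $\Phi$ of orders $1,\ldots,k$ are bounded by $M$;
\item those of order $k$ satisfy $|\partial\Phi(x)-\partial\Phi(y)|\le M|x-y|^{\gamma-k}$ for $|x-y|\le1$.
\end{itemize}
\end{definition}

\subsection{Family of estimators.} Let $\Psi\in\bD_\gamma(M)$ and $\vec h\in(0,1]^d$, and set $D=D_{\vec h}=\prod_jh_j^{-1}$. Tile $\bR^d$ by the boxes $R=\prod_j[k_jh_j,(k_j+1)h_j)$, $\vec k\in\bZ^d$. A \emph{cell} is a set $A=\Psi^{-1}(R)$ that meets $\Omega$.

For each cell let $(e_{A,l})_l$ be an orthonormal basis, in $\bL_2(\bR^d)$, of the space of functions $(P\circ\Psi)1_A$, where $P$ is a polynomial of degree at most $db^2$. The cells lie in $\Omega^*$. By the Lipschitz bounds and the equivalence of norms on polynomials,
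\begin{equation}\label{eq:cells}
M^{-d}\le D|A|\le M^d,\qquad \#\{\text{cells}\}\le CD,\qquad \|e_{A,l}\|_\infty^2\le CD.
\end{equation}
Let $\Pi_A(x,y)=\sum_le_{A,l}(x)e_{A,l}(y)$ and $\Pi=\sum_A\Pi_A$. The same symbols denote the corresponding orthogonal projections. Let $n_A$ be the number of observations in $A$, and define
\begin{gather*}
\widehat N_{\Psi,\vec h}=\frac1{n^2}\sum_A1\{n_A\le\bar n\}\sum_{i\ne j}\Pi_A(X_i,X_j),\qquad \bar n=\frac{7M^dQn}D+4\ln n,\\
B_{\Psi,\vec h}(f)=\|f-\Pi f\|_2 .
\end{gather*}
Thus overcrowded cells are discarded.

\subsection{Selection rule.} For $\gamma\in(1,b]$ and $\rho\in(0,1]$ let $\cD(\gamma,\rho)$ be a smallest subset of $\bD_\gamma(M)$ with the following property: for each $\Phi\in\bD_\gamma(M)$ it contains a map $\Psi$ such that
$$
|\Phi-\Psi|\le\rho^\gamma,\qquad \|\nabla\Phi-\nabla\Psi\|\le\rho^{\gamma-1}\qquad\text{on }\Omega^*.
$$
Here $\|\cdot\|$ is the operator norm. The Kolmogorov--Tikhomirov bound \cite[Theorem 2.7.1]{VW} states that the $\eta$-entropy, in the uniform norm, of a H\"older ball of order $s$ on a cube is at most $C\eta^{-d/s}$. Its proof gives a constant that is locally bounded in $s>0$. Applying it to $\Phi$ and to $\nabla\Phi$, we get
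\begin{equation}\label{eq:entropy}
\ln\#\cD(\gamma,\rho)\le C\rho^{-d},
\end{equation}
uniformly for $\gamma$ in compact subsets of $(1,b]$.

Let $\mathcal G_n=\{1+i/\lceil\ln n\rceil:\ i\ge1\}\cap(1,b]$. Consider the triples $\mt=(\gamma,\rho,\vec h)$ in which $\gamma\in\mathcal G_n$ and $\rho,h_1,\ldots,h_d$ are powers of $2$ lying in $[n^{-2},1]$. Put
$$
x_\mt=\ln\#\cD(\gamma,\rho)+4\ln n,\qquad U_\mt=C_*\frac{\sqrt{D_{\vec h}\,x_\mt}+x_\mt}n,
$$
where $C_*=C_*(d,b,M,Q)$ is the constant of Theorem \ref{th:ustat}. Let $\mathfrak T_n$ be the set of triples with $D_{\vec h}\,x_\mt\le n^2/\ln^4n$. It is nonempty for large $n$. Our estimator is $\widehat F$, where
$$
\widehat N=\max_{\mt\in\mathfrak T_n}\ \max_{\Psi\in\cD(\gamma,\rho)}\big(\widehat N_{\Psi,\vec h}-U_\mt\big),\qquad \widehat F=\big[(\widehat N\vee0)\wedge2Q\big]^{1/2}.
$$
It depends on $b$, $M$ and $Q$, but on no smoothness index. We make no claim about its computational cost.

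\subsection{Oracle inequality.} Set
$$
\cO_f=\min_{\mt\in\mathfrak T_n}\ \min_{\Psi\in\cD(\gamma,\rho)}\big\{B^2_{\Psi,\vec h}(f)+U_\mt\big\}.
$$

\begin{theorem}\label{th:oracle}
For all large $n$ and all $f\in\mathfrak F$,
$$
\bP_f\Big\{\big|\widehat N-\|f\|_2^2-2Z_n(f)\big|>2\cO_f\Big\}\le Cn^{-3}.
$$
Consequently, $\cR_n[\widehat F,\{f\}]\le C(\cO_f+n^{-1/2})$.
\end{theorem}

\section{Estimation of the $\bL_2$-norm in unknown coordinates.}

Let $\Delta^k_{u,j}$ be the difference operator of order $k$ with step $u$ in the $j$-th variable.

\begin{definition}
A function $g$ belongs to the Nikolskii class $\bN_{\vec r,d}(\vec\beta,L)$ if, for all $j$ and $u$,
$$
\|g\|_{r_j}\le L,\qquad \big\|\Delta_{u,j}^{\lfloor\beta_j\rfloor+1}g\big\|_{r_j}\le L|u|^{\beta_j}.
$$
For $\vartheta=(\vec\beta,\gamma,\vec r,L)$, let $\bF^\infty_\vartheta$ be the set of densities $f\le Q$ of the form $g\circ\Phi$ with $g\in\bN_{\vec r,d}(\vec\beta,L)$ and $\Phi\in\bD_\gamma(M)$. Put $\bF_\vartheta=\bF^\infty_\vartheta\cap\mathfrak F$.
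\end{definition}

Throughout, $\vec r\in[2,\infty]^d$. In lower bounds we assume that $L\ge L_0$, where $L_0$ depends on $\vec\beta$ and $d$ only. Some such condition is needed, since $\bF_\vartheta$ is empty for small $L$.

\subsection{Main results. Bounded support.} Let $\Gamma_d=\{1+d/k:\ k=1,\ldots,d\}$, and consider the condition
\begin{equation}\label{eq:A}
\beta_1<1\quad\text{or}\quad\beta_d<\gamma.
\end{equation}

\begin{theorem}\label{th:minimax}
Let $\vec\beta\in(0,\infty)^d$, $\gamma>1$, and let $\nu$ be given by \eqref{eq:nu1}--\eqref{eq:nu}. The following holds for all large $n$.

{\rm(i)} If $\gamma\notin\Gamma_d$, then $\cR_n[\bF_\vartheta]\ge cn^{-\mz(\nu)}$. If $\gamma\in\Gamma_d$, then $\cR_n[\bF_\vartheta]\ge cn^{-\mz(\nu)}(\ln n)^{-d-1}$. In all cases $\cR_n[\bF_\vartheta]\ge cn^{-1/2}$.

{\rm(ii)} If $d\le4$ or \eqref{eq:A} holds, then $\cR_n[\bF_\vartheta]\le Cn^{-\mz(\nu)}$.
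\end{theorem}

\para{The exponent.} The choice $y=1/\beta_1$ in \eqref{eq:nu1} gives $\nu\le\nu_1\le d/\beta_1$. Replacing each $\beta_j^{-1}\vee y$ by $y$ gives $\nu_1\ge(d/\beta_1)\wedge\nu_3$. Hence $\nu=d/\beta_1$ when $\gamma\le2$. It is also clear from \eqref{eq:nu1}--\eqref{eq:nu} that $\nu\ge1/\beta$, with equality only if $\beta_1=\beta_d$.

Suppose that $\beta_d\le\gamma\beta_1$. Then $y=1/\beta_d$ is allowed in \eqref{eq:nu1}, which shows that $\nu_1\le\nu_2$. Minimizing the piecewise linear function in \eqref{eq:nu1}, we find
\begin{equation}\label{eq:simple}
\nu=\nu_1=\sum_{j=1}^d\Big(\frac{1-\omega_j}{\beta_j}+\frac{\omega_j}{\beta_1}\Big),\qquad \omega_j=1\wedge\Big(\frac d{\gamma-1}-d+j\Big)_+ .
\end{equation}
In words, \emph{the $d/(\gamma-1)$ smoothest directions count as if they were the roughest one}. For $d=2$, $\vec\beta=(2/5,1)$ and $\gamma\ge3$ this gives $\nu=7/2+3/(\gamma-1)$, which is the example of the Introduction. The values $\nu_2$ and $\nu_3$ occur under stronger anisotropy.

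\begin{theorem}\label{th:adaptive}
Let $\beta_d<b$ and $1<\gamma\le b$, and let \eqref{eq:A} hold. Put $\mu_n=1/n$ if $\nu<d/\beta_1$, and $\mu_n=\sqrt{\ln n}/n$ if $\nu=d/\beta_1$. Then, for all large $n$,
$$
\sup_{f\in\bF_\vartheta}\cO_f\le C\mu_n^{4/(4+\nu)},\qquad \cR_n[\widehat F,\bF_\vartheta]\le C\big(\mu_n^{4/(4+\nu)}+n^{-1/2}\big).
$$
If $\nu<4$, then $\sqrt n(\widehat F-\|f\|_2)$ converges in law to $\mathcal N\big(0,\mathrm{Var}_f[f(X_1)]/\|f\|_2^2\big)$ for each $f\in\bF_\vartheta$.
\end{theorem}

So $\widehat F$ is rate-optimal simultaneously on all these classes for which $\nu<d/\beta_1$ and $\gamma\notin\Gamma_d$. When $\nu<4$ it attains the efficient variance of \cite{BR}.

\begin{remark}
Let $\beta_d<\gamma(\beta_1\wedge1)$. By Lemma \ref{lem:displace} and \eqref{eq:moduli} below, with $\alpha=\beta_d/\gamma$, replacing $\Phi$ by its approximation in $\cD(\gamma,\e^{1/\beta_d})$ changes $g\circ\Phi$ by $O(\e)$ in $\bL_2$. Since $d/\beta_d\le1/\beta$, the $\e$-entropy of $\bF_\vartheta$ in $\bL_2$ is $O(\e^{-1/\beta})$, as it is for known $\Phi$. By \cite{YB}, the density can then be estimated in $\bL_2$ at the usual rate $n^{-\beta/(2\beta+1)}$. The loss in Theorem \ref{th:minimax} is therefore not explained by the size of the class.
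\end{remark}

\begin{remark}
The nonparametric lower bound perturbs a density on a set where it is constant. By Taylor's formula the same bound holds for $\int f\ln f$ and for $\|f\|_p$, $1<p<\infty$.
\end{remark}

\subsection{Main results. Unbounded support.} We now drop the restriction on the support, as in \cite{GL1,GL2,CGL1,CGL2}. Let $r_1=\cdots=r_d=r\in[2,\infty]$ and $1/p=1-1/r$. For known coordinates, \cite{GL1,GL2} show that the minimax rate is
\begin{equation}\label{eq:GL}
n^{-1/2}\vee n^{-p\beta/(p\beta+1)},
\end{equation}
so the parametric zone is $p\beta\ge1$.

\begin{theorem}\label{th:whole}
Let $\gamma>\beta_1+1$. Then $\cR_n[\bF^\infty_\vartheta]=O(n^{-1/2})$ if and only if $p\beta_1\ge d$. If moreover $d/\beta_1\le p+1/\beta+d/\beta_d$, then
$$
\cR_n[\bF^\infty_\vartheta]\asymp n^{-1/2}\vee n^{-p\beta_1/(p\beta_1+d)} .
$$
\end{theorem}

This is the rate of the isotropic class of smoothness $\beta_1$, and it does not improve as $\gamma$ grows.

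\para{Open problems.} Three questions remain: the exact logarithmic factor for $\gamma\in\Gamma_d$, the upper bound when $d\ge5$ and \eqref{eq:A} fails, and the nonparametric rate on $\bF^\infty_\vartheta$ outside the range of Theorem \ref{th:whole}.

\section{Truncated $U$-statistics and random deformations.}\label{sec:tools}

The two results of this section drive the upper and the lower bounds, respectively. They are proved in Section \ref{sec:proof-tools}.

\subsection{Upper function for truncated $U$-statistics.}

\begin{theorem}\label{th:ustat}
There are constants $C_*$ and $C$, depending on $d,b,M,Q$ only, with the following property. Let $f\in\mathfrak F$, $n\ge3$, $x\ge1$ and $Dx\le n^2/\ln^4n$, and put $U=C_*(\sqrt{Dx}+x)/n$. Then, with probability at least $1-C\sqrt n\,e^{-x}$,
$$
-2B^2_{\Psi,\vec h}(f)-U\ \le\ \widehat N_{\Psi,\vec h}-\|f\|_2^2-2Z_n(f)\ \le\ U .
$$
\end{theorem}

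\begin{remark}
In \cite{CGL2} the level $x$ is of order $\ln n$, whereas here it is a power of $n$. The general inequality of \cite{GLZ} contains a term $Dx^2/n^2$, which is then too large. It is caused by overcrowded cells, and the truncation removes it.
\end{remark}

\subsection{Exponential inequality for randomly deformed functions.}\label{sec:deform}

Write $z=(z_1,z')\in\bR\times\bR^{d-1}$, and let $\mathbf e_1$ be the first basis vector. Fix a $C^\infty$ probability density $\psi$ on $\bR$ with support in $(1/4,3/4)$. Fix also a $C^\infty$ function $\chi:\bR^d\to[0,1]$ that equals $1$ on $[-1/2,1/2]^d$ and has support in $(-1,1)^d$. Let
$$
0<\delta=\delta_1\le\cdots\le\delta_d\le1/8,\qquad V=\prod_j\delta_j .
$$
The constants in this subsection depend only on $d,\gamma,\psi,\chi$.

\para{The deformation.} Define the integer $S$ by $2^{-S}\le\delta^{1/\gamma}<2^{1-S}$, and put $\ell=2^{-S}$. Let $\cJ_s$ be the partition of $[0,1)^d$ into dyadic cubes of side $2^{-s}$. For $J\in\cJ_s$ with centre $x_J$ put $\chi_J(x)=\chi(2^s(x-x_J))$. The \emph{neighbours} of $J$ are the cubes of $\cJ_s$ whose closures meet that of $J$. There are at most $3^d$ of them, $J$ included. Note that $\chi_J=1$ on $J$, and $\chi_J=0$ on every cube of $\cJ_s$ that is not a neighbour of $J$.

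Given a real number $s_*\in[0,S]$, set
\begin{gather*}
\tau_s=\eta\,\delta\,2^{S-s},\qquad \theta_s=\eta\,2^{-s(\gamma-1)}(1+|s-s_*|)^{-2},\\
\phi(x)=\sum_{s=0}^S\sum_{J\in\cJ_s}\chi_J(x)\big[\tau_sa_J+\theta_s\,\zeta_J\cdot(x-x_J)\big],\qquad \Phi(x)=x+\phi(x)\mathbf e_1 .
\end{gather*}
The \emph{shifts} $a_J$ have density $\psi$, the \emph{tilts} $\zeta_J$ are uniform on $[-1,1]^d$, and all these variables are independent.

For any $a_J\in[0,1]$ and $\zeta_J\in[-1,1]^d$, the $C^\gamma$-norm of the $s$-th level of $\phi$ is at most
$$
C2^{s\gamma}(\tau_s+2^{-s}\theta_s)\le C\eta\big[2^{-(S-s)(\gamma-1)}+(1+|s-s_*|)^{-2}\big].
$$
The sum over $s$ is at most $C\eta$. We fix $\eta\in(0,1]$ so small that $|\phi|\le1/4$, $|\nabla\phi|\le1/2$ and $\Phi\in\bD_\gamma(2)$ always hold. The map $\Phi$ preserves $x'$ and is the identity outside $[-1/2,3/2]^d$.

\para{Two profiles.} For $\mathbf c\in\bZ^d$ let $R_{\mathbf c}=\prod_j[c_j\delta_j,(c_j+1)\delta_j)$ and
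$$
\varphi_{k,\mathbf c}(z)=\psi^{(k)}(z_1/\delta-c_1)\prod_{j\ge2}\psi(z_j/\delta_j-c_j).
$$
Let $\sigma_{\mathbf c}$ be independent symmetric signs, independent of $\Phi$. We use two families of functions:
\begin{align*}
\text{Type I:}\quad&w_k=\sum_{\mathbf c:\ R_{\mathbf c}\subset[1/4,3/4]^d}\sigma_{\mathbf c}\,\varphi_{k,\mathbf c};\\
\text{Type II:}\quad&w_k(z)=W_k(z_1)\prod_{j\ge2}\psi(z_j),\qquad W_k(y)=\delta^k\frac{\rd^k}{\rd y^k}\big[\psi(y)\cos(y/\delta)\big].
\end{align*}
In both cases $w_{2d}=\delta^d\partial_1^dw_d$, and $w_k\circ\Phi$ vanishes outside $[0,1)^d$. Define
\begin{align*}
\text{Type I:}\quad&q_s=\prod_{j=1}^d\Big(\delta_j\wedge\frac\delta{\theta_s}\Big),&&\Lambda^{-2}=\sum_{s=0}^S2^{-sd}q_s+\ell^dV;\\
\text{Type II:}\quad&q_s=(\delta/\theta_s)^d,&&\Lambda^{-2}=\sum_{s=0}^S2^{-sd}q_s .
\end{align*}

\begin{theorem}\label{th:deform}
There is $c>0$ such that, for either type, every measurable $v$ with $|v|\le1$ and every $0\le\lambda\le c\Lambda$,
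$$
\bE\exp\Big\{\lambda\int v\,(w_{2d}\circ\Phi)\Big\}\le4 .
$$
\end{theorem}

The effect of a single tilt is described by the next lemma.

\begin{lemma}\label{lem:shear}
Let $k\in\{d,2d\}$, $\theta\in(0,1]$, $z_0'\in\bR^{d-1}$ and $v\in\bL_2(\bR^d)$. If $\zeta'$ is uniform on $[-1,1]^{d-1}$, then
$$
\bE\sum_{\mathbf c\in\bZ^d}\Big|\int v(z)\,\varphi_{k,\mathbf c}\big(z_1+\theta\zeta'\cdot(z'-z_0'),z'\big)\rd z\Big|^2\le C\|v\|_2^2\prod_{j=1}^d\Big(\delta_j\wedge\frac\delta\theta\Big).
$$
\end{lemma}

\section{Proofs of the main results.}

\subsection{Proof of Theorem \ref{th:oracle}.} Apply Theorem \ref{th:ustat}, with $x=x_\mt$, to every $\mt\in\mathfrak T_n$ and every $\Psi\in\cD(\gamma,\rho)$. There are at most $C(\ln n)^{d+2}$ triples. So all the inequalities hold together outside an event of probability at most $C(\ln n)^{d+2}n^{-7/2}\le Cn^{-3}$.

When they hold, the upper inequalities give $\widehat N\le\|f\|_2^2+2Z_n(f)$. The lower inequality for the pair that attains $\cO_f$ gives $\widehat N\ge\|f\|_2^2+2Z_n(f)-2\cO_f$. This proves the first assertion. The second one follows from
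$$
|\widehat F-\|f\|_2|\le\sqrt{2Q}\wedge8^{d/2}\big|\widehat N-\|f\|_2^2\big|,\qquad \bE_fZ_n^2(f)\le Q^2/n .
$$
\epr

\subsection{Proof of Theorem \ref{th:adaptive}.} Let $\gamma_n$ be the largest point of $\mathcal G_n$ not exceeding $\gamma$. For large $n$ we have $\lceil\gamma_n\rceil=\lceil\gamma\rceil$, and hence $\bD_\gamma(M)\subset\bD_{\gamma_n}(M)$. Since $\gamma-\gamma_n\le1/\ln n$, replacing $\gamma$ by $\gamma_n$ in the exponent of any quantity that is polynomial in $n$ changes that quantity by a bounded factor.

The following bound for the bias is proved in Section \ref{sec:aux}.

\begin{proposition}\label{prop:bias}
Under the assumptions of Theorem \ref{th:adaptive} there is $\e_0>0$ such that the following holds for all large $n$. Let $f=g\circ\Phi\in\bF_\vartheta$, $\Psi\in\bD_{\gamma_n}(M)$, $n^{-1/2}\le\e\le\e_0$ and $\delta_j=\e^{1/\beta_j}$. Then $B_{\Psi,\vec h}(f)\le C\e$ in each of two cases.

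{\rm(a)} For some $t\in[\delta_1,\delta_1^{1/\gamma}\wedge\delta_d]$ one has $\|\nabla\Phi-\nabla\Psi\|\le\delta_1/(4Mt)$ on $\Omega^*$, and $\frac12(\delta_j\wedge t)\le h_j\le\delta_j\wedge t$ for all $j$.

{\rm(b)} One has $\beta_1<1$, $|\Phi-\Psi|\le\delta_1$ on $\Omega^*$, and $\frac12\delta_j\le h_j\le\delta_j$ for all $j$.
\end{proposition}

Put $\e=\mu_n^{2/(4+\nu)}$, so that $\mu_n\e^{-\nu/2}=\e^2$. We exhibit a triple $\mt=(\gamma_n,\rho,\vec h)$ with $U_\mt\le C\e^2$ such that Proposition \ref{prop:bias} applies to some $\Psi\in\cD(\gamma_n,\rho)$.

\step1 Suppose that $\nu=\nu_1$. Let $y$ attain the minimum in \eqref{eq:nu1}. The function being minimized decreases for $y<1/\beta_d$, so $y\ge1/\beta_d$. Thus $t=\e^y$ is allowed in case (a). Choose $\vec h$ as in (a), and let $\rho$ be the largest power of $2$ with $\rho^{\gamma_n-1}\le\delta_1/(4Mt)$. Put
$$
e_D=\sum_j\Big(\frac1{\beta_j}\vee y\Big),\qquad e_H=\frac d{\gamma-1}\Big(\frac1{\beta_1}-y\Big).
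$$
Then $e_D+e_H=\nu$ and $e_H\le d/(\gamma\beta_1)\le dy\le e_D$. By \eqref{eq:entropy},
$$
D_{\vec h}\le C\e^{-e_D},\qquad \rho^{-d}\le C\e^{-e_H},\qquad x_\mt\le C(\e^{-e_H}+\ln n).
$$
If $\nu<d/\beta_1$, then $y<1/\beta_1$, so $e_H>0$ and the term $\ln n$ can be dropped. In both cases $U_\mt\le C\mu_n\e^{-\nu/2}$.

\step2 Suppose that $\nu=\nu_2\vee\nu_3<\nu_1$. By \eqref{eq:simple} we have $\beta_d>\gamma\beta_1$, and then \eqref{eq:A} forces $\beta_1<1$. Choose $\vec h$ as in (b), and let $\rho$ be the largest power of $2$ with $\rho^{\gamma_n}\le\delta_1$. Then $D_{\vec h}\le C\e^{-1/\beta}$, and both $\rho^{-d}$ and $x_\mt$ are at most $C\e^{-d/(\gamma\beta_1)}$. Hence
$$
U_\mt\le Cn^{-1}(\e^{-\nu_2/2}+\e^{-\nu_3/2})\le C\mu_n\e^{-\nu/2}.
$$

\step3 In both cases $D_{\vec h}\,x_\mt$ and $\rho^{-d}$ are at most $Cn^2\e^4$. So $\mt\in\mathfrak T_n$ for large $n$, and $\cO_f\le C\e^2$. The risk bound follows from Theorem \ref{th:oracle}. If $\nu<4$, then $\cO_f=o(n^{-1/2})$. Theorem \ref{th:oracle}, the central limit theorem and the delta method then give the limit law.
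\epr

\subsection{Proof of Theorem \ref{th:minimax}. Upper bound.} Take $b>\beta_d\vee\gamma$, and assume \eqref{eq:A}. If $\nu<d/\beta_1$, the bound is contained in Theorem \ref{th:adaptive}.

Let $\nu=d/\beta_1$ and $\e=n^{-2/(4+\nu)}$. Use Proposition \ref{prop:bias}(a) with $t=\delta_1$. Then $\rho$ is of constant order, so $\cD(\gamma_n,\rho)$ has bounded cardinality, and $D\le C\e^{-\nu}$. For $\Psi$ in this set put
$$
\widetilde N_\Psi=\frac1{n(n-1)}\sum_{i\ne j}\Pi(X_i,X_j).
$$
Its mean is $\|f\|_2^2-B^2_{\Psi,\vec h}(f)$. By Hoeffding's decomposition and \eqref{eq:cells}, its variance is at most $C(1/n+D/n^2)\le C(1/n+\e^4)$. Moreover
$$
\Big|\max_\Psi\widetilde N_\Psi-\|f\|_2^2\Big|\le\min_\Psi B^2_{\Psi,\vec h}(f)+\sum_\Psi\big|\widetilde N_\Psi-\bE_f\widetilde N_\Psi\big| .
$$
Therefore $(\max_\Psi\widetilde N_\Psi)_+^{1/2}$ has risk at most $C(\e^2+n^{-1/2})$.

Finally, suppose that $d\le4$ and \eqref{eq:A} fails. Then $\beta_1\ge1$, so $\nu\le4$. After enlarging $L$, the class is contained in the one with $\vec\beta=(1,\ldots,1)$. That class satisfies \eqref{eq:A} and has $\nu=d\le4$, so the rate $n^{-1/2}$ is attained.
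\epr

\subsection{Proof of Theorem \ref{th:minimax}. Lower bound.}

\step1 We recall the usual reduction. Let $f_0\in\bF$, and let $f$ be a random element of $\bF$ that vanishes where $f_0$ does and satisfies $\|f\|_2\ge\|f_0\|_2+\Delta$. Let $\tilde f$ be an independent copy of $f$. Suppose that
\begin{equation}\label{eq:chi}
\bE\exp\Big\{n\int\frac{(f-f_0)(\tilde f-f_0)}{f_0}\Big\}\le4 .
\end{equation}
Then $\cR_n[\bF]\ge\Delta/8$.

Indeed, the likelihood ratio of the mixture of the laws $\bP_f$ has second moment $\bE(\int f\tilde f/f_0)^n\le4$ under $\bP_{f_0}$. Consider the event $\{|\widetilde F-\|f_0\|_2|\ge\Delta/2\}$. Either its $\bP_{f_0}$-probability is at least $1/16$, or, by the Cauchy--Schwarz inequality, its probability under the mixture is at most $1/2$. Both alternatives give the claim.

\step2 Fix a $C^\infty$ density $f_0$ supported in $\Omega$ that equals its maximum $c_0\le6^{-d}$ on $[-3,3]^d$. Choose $L_0$ so that $f_0\in\bN_{\vec r,d}(\vec\beta,L_0/2)$ for all $\vec r$.

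Let $w\ne0$ be a small smooth function supported in $[0,1]^d$ with zero integral. The squared norms of the densities $f_0+w$ and $f_0+(1+n^{-1/2})w$ differ by at least $2n^{-1/2}\|w\|_2^2$. Applied to this pair, step $1^0$ gives $\cR_n[\bF_\vartheta]\ge cn^{-1/2}$.

\step3 Let $\e=n^{-2/(4+\nu)}$ and $\delta_j=\e^{1/\beta_j}$. We choose $s_*$ and evaluate $\Lambda$. For real $s\in[0,S]$ put
$$
E_{\rm I}(s)=2^{-sd}\prod_j\big(\delta_j\wedge\delta2^{s(\gamma-1)}\big),\qquad E_{\rm II}(s)=2^{-sd}\big(\delta2^{s(\gamma-1)}\big)^d .
$$
For either type let $s_*$ maximize the corresponding function $E$. By the definition of $\theta_s$,
$$
2^{-sd}q_s\le C(1+|s-s_*|)^{2d}E(s).
$$
The function $\log_2E$ is concave and piecewise linear, with slopes of the form $k(\gamma-1)-d$, $0\le k\le d$. If $\gamma\notin\Gamma_d$, no slope vanishes. Then $E(s)\le2^{-c|s-s_*|}E(s_*)$, and
\begin{equation}\label{eq:geom}
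\sum_{s=0}^S2^{-sd}q_s\le CE(s_*).
\end{equation}
If $\gamma\in\Gamma_d$, then \eqref{eq:geom} holds with the extra factor $(\ln n)^{2d+1}$.

Write $\delta2^{s(\gamma-1)}=\e^y$. As $s$ runs over $[0,S]$, this quantity runs from $\delta$ to a number of order $\delta^{1/\gamma}$. Also $2^{-sd}=\e^{(1/\beta_1-y)d/(\gamma-1)}$. Hence
$$
E_{\rm I}(s_*)\le C\e^{\nu_1},\qquad \ell^dV\le\e^{\nu_2},\qquad E_{\rm II}(s_*)\le C\big(\delta^d\vee\delta^{2d/\gamma}\big)\le C\e^{\nu_1\wedge\nu_3}.
$$
Now $\nu=(\nu_1\wedge\nu_2)\vee(\nu_1\wedge\nu_3)$. So for one of the two types, which we use from now on,
\begin{equation}\label{eq:Lambda}
\Lambda\ge c\,\e^{-\nu/2}=c\,n\e^2 .
\end{equation}
If $\gamma\in\Gamma_d$, the right-hand side is to be multiplied by $(\ln n)^{-d-1}$.

\step4 Let $u=w_{2d}\circ\Phi$ and $\bar u=\int u$. Let $f_1$ be a fixed $C^\infty$ density supported in $[2,3]^d$. For a small $\varkappa>0$ define
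$$
g=f_0+\varkappa\e\,(w_{2d}-\bar uf_1),\qquad f=g\circ\Phi .
$$
The map $\Phi$ sends $[-1/2,3/2]^d$ onto itself and fixes all other points. Both $f_0$ and $f_1$ are constant on that cube. Therefore $f=f_0+\varkappa\e(u-\bar uf_1)$. For small $\varkappa$ this is a density bounded by $1$.

Since $\|\partial_j^kw_{2d}\|_\infty\le C\delta_j^{-k}$, we have, for $k=\lfloor\beta_j\rfloor+1$,
$$
\e\,\big\|\Delta^k_{y,j}w_{2d}\big\|_\infty\le C\e\,(1\wedge|y|/\delta_j)^k\le C|y|^{\beta_j}.
$$
All supports have bounded measure. So $f\in\bF_\vartheta$ for every realization, if $\varkappa$ is small.

The function $f-f_0$ has zero integral, and $f_0=c_0$ on its support. Also $\|u\|_2\ge c\|w_{2d}\|_2\ge c$. Hence
$$
\|f\|_2^2-\|f_0\|_2^2=\|f-f_0\|_2^2\ge c\varkappa^2\e^2,
$$
and we may take $\Delta=c\varkappa^2\e^2$. Finally,
$$
n\int\frac{(f-f_0)(\tilde f-f_0)}{f_0}=\frac{\varkappa^2n\e^2}{c_0}\int u\,v,\qquad v=\tilde u+\|f_1\|_2^2\int\tilde u .
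$$
The function $v$ is bounded by a constant and is independent of $u$. Condition on $v$ and apply Theorem \ref{th:deform}. By \eqref{eq:Lambda}, inequality \eqref{eq:chi} holds when $\varkappa$ is a small constant. If $\gamma\in\Gamma_d$, it holds with $\varkappa^2=c(\ln n)^{-d-1}$. Since $\e^2=n^{-4/(4+\nu)}$, steps $1^0$ and $2^0$ give assertion (i).
\epr

\subsection{Proof of Theorem \ref{th:whole}.}

\step1 The function $g$ lies in a ball of the isotropic Nikolskii space $B^{\beta_1}_{r,\infty}$. Let $k=\lfloor\beta_1\rfloor+1<\gamma$. By the chain rule, composition with $\Phi$ is bounded on $\bL_r$ and on the Sobolev space $W_r^k$. By real interpolation it is bounded on $B^{\beta_1}_{r,\infty}$. So \eqref{eq:GL} applies to $f$ with $1/\beta$ replaced by $d/\beta_1$. This gives the upper bounds. The lower bound $cn^{-1/2}$ follows from $\bF_\vartheta\subset\bF_\vartheta^\infty$.

\step2 Put
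$$
m_1=1+\frac d{p\beta_1},\qquad m_2=2+\frac1p\Big(\frac1\beta+\frac d{\beta_d}\Big),\qquad \e=n^{-1/(m_1\wedge m_2)} .
$$
We show that $\cR_n[\bF_\vartheta^\infty]\ge c\e$. This suffices. Indeed, $m_2>2$ always, $m_1>2$ if and only if $p\beta_1<d$, and the additional condition of the theorem says that $m_1\le m_2$.

Let $\delta_j=\e^{2/(p\beta_j)}$. The choice of $\e$ gives
\begin{equation}\label{eq:two}
n^2\e^2\delta^d\le1,\qquad n^2\e^4\delta_d^dV\le1 .
\end{equation}
Let $K=\lceil\e^{-2}\delta_d^{-d}\rceil$ and $x_i=3i\,\mathbf e_1$ for $1\le i\le K$. Define
\begin{gather*}
f_0(x)=c_0\sum_i\chi\Big(\frac{x-x_i}{4\delta_d}\Big),\qquad \Phi(x)=x+\eta\sum_i\chi(x-x_i)(\zeta_i'\cdot x')\,\mathbf e_1,\\
u_i(x)=\sum_{\mathbf c:\ R_{\mathbf c}\subset[0,\delta_d]^d}\sigma_{i,\mathbf c}\,\varphi_{d,\mathbf c}\big(\Phi(x)-x_i\big),\qquad f=f_0+\varkappa c_0\sum_iu_i .
\end{gather*}
Here $c_0\asymp\e^2$ is the normalizing constant. The vectors $\zeta_i'$ are uniform on $[-1,1]^{d-1}$, the $\sigma_{i,\mathbf c}$ are symmetric signs, and all are independent. The constants $\eta$ and $\varkappa$ are small.

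Near each $x_i$ the map $\Phi$ is a linear shear. Hence $\int u_i=0$, and $u_i$ is supported where $f_0=c_0$. The function $g=f\circ\Phi^{-1}$ satisfies $\|\partial_j^kg\|_\infty\le C\e^2\delta_j^{-k}$, and its support has measure at most $C\e^{-2}$. So for $k=\lfloor\beta_j\rfloor+1$,
$$
\|\Delta^k_{y,j}g\|_r\le C\e^{2/p}(|y|/\delta_j)^{\beta_j}=C|y|^{\beta_j}.
$$
The same holds for $f_0$. Thus $f_0,f\in\bF^\infty_\vartheta$ if $L_0$ is large enough. We have $\|f\|_2\le C\e$ and $\|f\|_2^2-\|f_0\|_2^2\ge c\varkappa^2\e^2$, so $\|f\|_2-\|f_0\|_2\ge c\varkappa^2\e$.

Integrate out the signs of $f$. The left-hand side of \eqref{eq:chi} is then at most
$$
\prod_i\bE\exp\{\varkappa^4n^2c_0^2F_i\},\qquad F_i=\sum_{\mathbf c}\Big(\int\tilde u_i(x)\,\varphi_{d,\mathbf c}(\Phi(x)-x_i)\rd x\Big)^2 .
$$
Bessel's inequality gives $F_i\le C\delta_d^dV$, so each exponent is bounded by \eqref{eq:two}. Lemma \ref{lem:shear} gives $\bE F_i\le C\delta_d^d\delta^d$. The product is therefore at most $\exp\{C\varkappa^4n^2\e^2\delta^d\}$, which is at most $4$ for small $\varkappa$.
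\epr

\section{Proofs of the results of Section \ref{sec:tools}.}\label{sec:proof-tools}

\subsection{Proof of Theorem \ref{th:ustat}.}

\step1 The event in the theorem is a property of the point set $\{X_i\}$, with $n$ regarded as a fixed normalizing constant. A Poisson process with intensity $nf$ has exactly $n$ points with probability at least $1/(e\sqrt n)$, and it then forms an $n$-sample from $f$. So it suffices to bound the probability of failure by $Ce^{-x}$ for this process. Its restrictions to different cells are independent.

We use Bernstein's inequality for Poisson integrals \cite[Proposition 7]{RB}:
\begin{equation}\label{eq:bern}
\bP\{|Z_n(\varphi)|>y\}\le2\exp\Big\{-\frac{ny^2}{2Q\|\varphi\|_2^2+\frac23\|\varphi\|_\infty y}\Big\}.
\end{equation}
Expanding the square gives $n^{-2}\sum_{i\ne j}\Pi_A(X_i,X_j)=H_A+W_A$, where
$$
H_A=\|\Pi_Af\|_2^2+2Z_n(\Pi_Af),\qquad W_A=\sum_l\Big[Z_n^2(e_{A,l})-\frac1{n^2}\sum_ie^2_{A,l}(X_i)\Big].
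$$
Write $B=B_{\Psi,\vec h}(f)$ and $G_A=\{n_A\le\bar n\}$. Then
\begin{equation}\label{eq:decomp}
\widehat N_{\Psi,\vec h}-\|f\|_2^2-2Z_n(f)=-B^2+2Z_n(\Pi f-f)-\sum_AH_A1_{G_A^c}+\sum_AW_A1_{G_A}.
\end{equation}
We bound the three random terms in turn.

\step2 By \eqref{eq:cells}, $\|\Pi f\|_\infty\le C$. By \eqref{eq:bern}, with probability at least $1-2e^{-x}$,
$$
2|Z_n(\Pi f-f)|\le CB\sqrt{x/n}+Cx/n\le B^2+Cx/n .
$$

\step3 The variable $n_A$ is Poisson with mean at most $M^dQn/D$. Since $e^2-1<7$, we have $e^{-\bar n}\bE e^{2n_A}\le n^{-4}$. Consequently
$$
\bP(G_A^c)\le n^{-4},\qquad \bE\exp\{n_A1_{G_A^c}\}\le1+n^{-4}.
$$
There are at most $Cn^2$ cells, so $\sum_An_A1_{G_A^c}\le x$ with probability at least $1-Ce^{-x}$. On $G_A^c$ we have $|H_A|\le C(1/D+n_A/n)\le Cn_A/n$. So the second random term in \eqref{eq:decomp} is at most $Cx/n$ in absolute value, with the same probability.

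\step4 The variable $W_A$ is a double integral with respect to the compensated process. Hence
$$
\bE W_A=0,\qquad \bE W_A^2=\frac2{n^2}\iint\Pi_A^2(y,z)f(y)f(z)\,\rd y\,\rd z\le\frac C{n^2}.
$$
By the Cauchy--Schwarz inequality, $|\bE W_A1_{G_A}|=|\bE W_A1_{G_A^c}|\le Cn^{-3}$. The sum of these means is at most $C/n$. It remains to bound $\Sigma=\sum_A(W_A1_{G_A}-\bE W_A1_{G_A})$.

Suppose first that $n/D<\ln n$. Then $\bar n\le C\ln n$, and $|W_A|1_{G_A}\le CDn^{-2}\ln^2n$ by \eqref{eq:cells}. By Bernstein's inequality, with probability at least $1-2e^{-x}$,
$$
|\Sigma|\le C\frac{\sqrt{Dx}}n+C\frac{Dx\ln^2n}{n^2}\le C\frac{\sqrt{Dx}}n .
$$

Suppose next that $n/D\ge\ln n$, so that $\bar n\le Cn/D$. On $G_A$ we have
$$
|Z_n(e_{A,l})|\le CD^{-1/2},\qquad n^{-2}\sum_ie^2_{A,l}(X_i)\le C/n .
$$
For $y\le CD^{-1/2}$ and $\varphi=e_{A,l}$, the denominator in \eqref{eq:bern} is bounded. It follows that $\bP\{|Z_n(e_{A,l})|1_{G_A}>y\}\le2e^{-cny^2}$ for all $y>0$. Hence $\bE\exp\{cn|W_A|1_{G_A}\}\le2$. Bernstein's inequality for subexponential variables gives $|\Sigma|\le C(\sqrt{Dx}+x)/n$ with probability at least $1-2e^{-x}$.

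Inserting these bounds in \eqref{eq:decomp} proves the theorem.
\epr

\subsection{Proof of Theorem \ref{th:deform}.}\label{sec:proof-deform}

The tilts make the contribution of most small cubes small. The shifts make the contributions of different cubes cancel. In steps $1^0$--$3^0$ the shifts are frozen at arbitrary values in $[0,1]$, $k\in\{d,2d\}$, and $v$ is any nonrandom function with $|v|\le1$. The constants do not depend on these choices.

\step1 \emph{One cube.} For $I\in\cJ_S$ define
$$
y_I=\Big(\int_Iv\,(\varphi_{k,\mathbf c}\circ\Phi)\Big)_{\mathbf c}\quad\text{(Type I)},\qquad y_I=\int_Iv\,(w_k\circ\Phi)\quad\text{(Type II)}.
$$
In the first case $y_I$ is a vector, indexed by those $\mathbf c$ that occur in $w_k$. Put $F_I=|y_I|^2$. It depends only on the tilts $\zeta_J$ for which $\chi_J$ does not vanish identically on $I$. We claim that
\begin{equation}\label{eq:local}
F_I\le C\ell^dq_S,\qquad \bE_{\zeta_J}F_I\le C\ell^dq_s\quad\text{if }I\subset J\in\cJ_s .
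\end{equation}
Here $\bE_{\zeta_J}$ integrates over $\zeta_J$ alone, the other tilts being arbitrary.

Note that $\delta/\theta_S\ge\ell^\gamma/\ell^{\gamma-1}=\ell$. For Type II the first bound follows from $F_I\le C\ell^{2d}$. For Type I, recall that $\Phi$ preserves $x'$ and that $\partial_1\Phi_1\ge1/2$. This gives
$$
|I\cap\Phi^{-1}(R_{\mathbf c})|\le2\delta\prod_{j\ge2}(\delta_j\wedge\ell)\le2q_S .
$$
Hence $F_I\le C\sum_{\mathbf c}|I\cap\Phi^{-1}(R_{\mathbf c})|^2\le C\ell^dq_S$.

For the second bound we use that $\chi_J=1$ on $I$. For Type I, let $\Phi^0$ be the map obtained by setting the last $d-1$ coordinates $\zeta_J'$ of $\zeta_J$ to zero. With $z=\Phi^0(x)$ we have
$$
\Phi(x)=\big(z_1+\theta_s\zeta_J'\cdot(z'-x_J'),\,z'\big),\qquad x\in I .
$$
The change of variables $x\mapsto z$ turns $v1_I$ into a function that does not depend on $\zeta_J'$ and has squared $\bL_2$-norm at most $2\ell^d$. The bound now follows from Lemma \ref{lem:shear}.

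For Type II let $v_1(x)=v(x)\prod_{j\ge2}\psi(x_j)$. By Fourier inversion,
$$
y_I=\frac1{2\pi}\int\widehat W_k(\xi)\Big[\int_Iv_1(x)e^{i\xi\Phi_1(x)}\rd x\Big]\rd\xi .
$$
On $I$ the function $\Phi_1$ depends on $\zeta_J$ only through the term $\theta_s\zeta_J\cdot(x-x_J)$. By Plancherel's theorem in the variable $\zeta_J$, the mean square of the bracket is at most $C\ell^d(\theta_s|\xi|)^{-d}$. By Minkowski's inequality,
$$
(\bE_{\zeta_J}F_I)^{1/2}\le C(\ell^dq_s)^{1/2}\int|\delta\xi|^{k-d/2}\,|\widehat W_0(\xi)|\,\rd\xi .
$$
The integral is bounded, because $k\ge d$ and $2\widehat W_0(\xi)=\widehat\psi(\xi-1/\delta)+\widehat\psi(\xi+1/\delta)$. This proves \eqref{eq:local}.

\step2 \emph{All cubes.} We show that
\begin{equation}\label{eq:kac}
\bE\exp\Big\{c\Lambda^2\sum_{I\in\cJ_S}F_I\Big\}\le2 .
\end{equation}
Fix $I_1,\ldots,I_{N-1}\in\cJ_S$, with repetitions allowed. For $I\in\cJ_S$ let $J_s(I)$ be the cube of $\cJ_s$ that contains $I$. Let $s(I)$ be the smallest $s$ such that $\chi_{J_s(I)}$ vanishes on $I_1\cup\cdots\cup I_{N-1}$. Put $s(I)=S$ if there is no such $s$.

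If such an $s$ exists, then $F_{I_1},\ldots,F_{I_{N-1}}$ do not depend on the tilt of $J_{s(I)}(I)$, and we integrate over that tilt first. Otherwise we use the first bound in \eqref{eq:local}. In both cases
$$
\bE\big[F_{I_1}\cdots F_{I_{N-1}}F_I\big]\le C\ell^dq_{s(I)}\,\bE\big[F_{I_1}\cdots F_{I_{N-1}}\big].
$$
If $s(I)=s\ge1$, then $J_{s-1}(I)$ is a neighbour of $J_{s-1}(I_i)$ for some $i<N$. So the cubes $I$ with $s(I)=s$ have total volume at most $N6^d2^{-sd}$. This is trivially true for $s=0$ as well. Hence
$$
\sum_I\ell^dq_{s(I)}\le N6^d\sum_s2^{-sd}q_s\le N6^d\Lambda^{-2}.
$$
By induction on $N$ we get $\bE(\sum_IF_I)^N\le N!\,(C\Lambda^{-2})^N$. Summing the exponential series gives \eqref{eq:kac}.

\step3 \emph{Sums with random signs.} Fix $s$ and let $K_s=2^{(S-s)d}$. Let $\varsigma_J$, $J\in\cJ_s$, be new independent symmetric signs. We show that
\begin{equation}\label{eq:signs}
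\bE\exp\Big\{\lambda\sum_{J\in\cJ_s}\varsigma_J\int_Jv\,(w_k\circ\Phi)\Big\}\le2\qquad\text{if }0\le\lambda\le c\Lambda K_s^{-1/2}.
\end{equation}
Let $y_J=\sum_{I\subset J}y_I$. By the Cauchy--Schwarz inequality, $\sum_J|y_J|^2\le K_s\sum_IF_I$. In view of \eqref{eq:kac}, it suffices to bound the expectation in \eqref{eq:signs}, conditionally on the tilts, by $\exp\{\lambda^2\sum_J|y_J|^2\}$. For Type II this follows from $\cosh y\le e^{y^2/2}$.

For Type I, let $\mathbf Y$ be the matrix with columns $y_J$. The sum in \eqref{eq:signs} equals $\langle\sigma,\mathbf Y\varsigma\rangle$. The functions $\varphi_{k,\mathbf c}\circ\Phi$ have disjoint supports and squared norms at most $CV$. By Bessel's inequality, for every vector $\mathbf x=(\mathbf x_J)$,
$$
|\mathbf Y\mathbf x|^2\le CV\Big\|\sum_J\mathbf x_J\,v1_J\Big\|_2^2\le CV\ell^dK_s|\mathbf x|^2\le C\Lambda^{-2}K_s|\mathbf x|^2 .
$$
So, if $c$ is small, the singular values $\varrho_i$ of $\mathbf Y$ satisfy $\lambda^2\varrho_i^2\le1/2$. Since $\cosh y\le e^{y^2/2}$, replacing first $\sigma$ and then $\varsigma$ by standard Gaussian vectors can only increase the expectation. Therefore
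$$
\bE_{\sigma,\varsigma}\,e^{\lambda\langle\sigma,\mathbf Y\varsigma\rangle}\le\prod_i(1-\lambda^2\varrho_i^2)^{-1/2}\le\exp\Big\{\lambda^2\sum_i\varrho_i^2\Big\}=\exp\Big\{\lambda^2\sum_J|y_J|^2\Big\}.
$$
This proves \eqref{eq:signs}.

\step4 \emph{The shifts supply the signs.} Now let the shifts be random. Let $\bE_s$ denote integration over the shifts of all levels greater than $s$. Put $Y=\int v\,(w_{2d}\circ\Phi)$. Then $Y=\sum_{s=0}^S\mathcal M_s$, where
$$
\mathcal M_0=\bE_0Y,\qquad \mathcal M_s=\bE_sY-\bE_{s-1}Y\quad(s\ge1).
$$
For $J\in\cJ_s$ put $Y_J=\bE_s\int_Jv\,(w_{2d}\circ\Phi)$. We first prove that, for every subfamily $\mathcal C\subset\cJ_s$,
\begin{equation}\label{eq:gain}
\bE\exp\Big\{\lambda\sum_{J\in\mathcal C}\varsigma_JY_J\Big\}\le2\qquad\text{if }0\le\lambda\le c\Lambda K_s^{1/2}.
\end{equation}
We may assume that $\mathcal C=\cJ_s$, by setting $v=0$ on the other cubes. For $s=S$ the claim is \eqref{eq:signs} with $k=2d$.

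Let $s<S$, and let $x$ lie in the cube $J'\in\cJ_{s+1}$. Then $\Phi_1(x)$ is an affine function of $a_{J'}$ with slope $\tau_{s+1}$. Since $w_{2d}=\delta^d\partial_1^dw_d$, we can integrate by parts $d$ times in $a_{J'}$. This gives
$$
\bE_s\big[w_{2d}(\Phi(x))\big]=\Big(\frac\delta{\tau_{s+1}}\Big)^d\,\widetilde\bE_s\big[\varpi(x)\,w_d(\Phi(x))\big],\qquad \varpi(x)=(-1)^d\psi^{(d)}(a_{J'})\prod_{J''}\psi(a_{J''}).
$$
The product is over the neighbours $J''\ne J'$ of $J'$. The operator $\widetilde\bE_s$ is defined like $\bE_s$, except that the shifts of level $s+1$ are uniform on $[0,1]$. We have used that $\Phi(x)$ depends on no shift of level $s+1$ other than $a_{J'}$ and the $a_{J''}$.

The function $\varpi$ is bounded by a constant and depends on the shifts only. Also $(\delta/\tau_{s+1})^d=(2/\eta)^dK_s^{-1}$. By Jensen's inequality for $\widetilde\bE_s$, the left-hand side of \eqref{eq:gain} is at most
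$$
\sup_{(a_J)}\ \bE_{\zeta,\sigma,\varsigma}\exp\Big\{\lambda\,(2/\eta)^dK_s^{-1}\sum_{J\in\cJ_s}\varsigma_J\int_Jv\varpi\,(w_d\circ\Phi)\Big\}.
$$
Now apply \eqref{eq:signs} with $k=d$ and with a constant multiple of $v\varpi$ in place of $v$. This proves \eqref{eq:gain}.

\step5 \emph{Conclusion.} Let $s\ge1$. Split $\cJ_s$ into $3^d$ families according to the residues modulo $3$ of the integer coordinates of the cubes. Two distinct cubes of one family have no common neighbour.

Condition on the tilts, on the signs $\sigma$, and on the shifts of levels below $s$. Then $Y_J$ depends only on the shifts of the neighbours of $J$. So the variables $Y_J$ in one family are conditionally independent. Moreover $\mathcal M_s=\sum_J(Y_J-\bE_{s-1}Y_J)$. By convexity over the families and the usual symmetrization inequality,
$$
\bE e^{\lambda\mathcal M_s}\le\max_{\mathcal C}\ \bE\exp\Big\{2\cdot3^d\lambda\sum_{J\in\mathcal C}\varsigma_JY_J\Big\}.
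$$
For $s=0$ there is a single cube $J$, and $\bE e^{\lambda\mathcal M_0}\le2\,\bE e^{\lambda\varsigma_JY_J}$. Since $K_s^{1/2}\ge2^{S-s}$, inequality \eqref{eq:gain} shows that for every $s$
$$
\bE e^{\lambda\mathcal M_s}\le4\qquad\text{if }0\le\lambda\le c\Lambda2^{S-s}.
$$
Let $\pi_0,\ldots,\pi_S$ be probability weights proportional to $2^s$, so that $\pi_s\ge2^{s-S-1}$. By convexity,
$$
\bE e^{\lambda Y}\le\sum_s\pi_s\,\bE e^{\lambda\mathcal M_s/\pi_s}\le4\qquad\text{if }0\le\lambda\le c\Lambda/2 .
$$
\epr

\section{Proofs of auxiliary results.}\label{sec:aux}

\subsection{Proof of Lemma \ref{lem:shear}.} For every $G\in\bL_2(\bR)$ we have
\begin{equation}\label{eq:bessel}
\sum_{c_1\in\bZ}\Big|\int G(y)\psi^{(k)}(y/\delta-c_1)\rd y\Big|^2\le C\delta\int|\widehat G(\xi)|^2\,(1\wedge|\delta\xi|)^{2d}\,\rd\xi .
\end{equation}
To see this, split $G$ into its parts with frequencies $|\delta\xi|>1$ and $|\delta\xi|\le1$. Apply Bessel's inequality to the first part directly, and to the second after $d$ integrations by parts.

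Fix $\mathbf c'=(c_2,\ldots,c_d)$ and write $\psi_{\mathbf c'}(z')=\prod_{j\ge2}\psi(z_j/\delta_j-c_j)$. The sum over $c_1$ in the lemma is the left-hand side of \eqref{eq:bessel} with
$$
G(y)=\int v\big(y-\theta\zeta'\cdot(z'-z_0'),z'\big)\psi_{\mathbf c'}(z')\rd z' .
$$
Let $\widehat v$ be the Fourier transform of $v$ in the first variable. Then
$$
|\widehat G(\xi)|=\Big|\int\widehat v(\xi,z')\psi_{\mathbf c'}(z')e^{-i\xi\theta\zeta'\cdot z'}\rd z'\Big| .
$$
Consider the operator with kernel $e^{-i\xi\theta\zeta_jz_j}$, acting from $\bL_2$ of an interval of length $\delta_j$ to $\bL_2([-1,1],\rd\zeta_j/2)$. Its squared norm is at most $\delta_j$ by the Cauchy--Schwarz inequality, and at most $\pi/(\theta|\xi|)$ by Plancherel's theorem. Taking the tensor product over $j\ge2$, we get
$$
\bE|\widehat G(\xi)|^2\le C\prod_{j\ge2}\Big(\delta_j\wedge\frac1{\theta|\xi|}\Big)\int|\widehat v(\xi,z')|^2\psi^2_{\mathbf c'}(z')\rd z' .
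$$
For each $j$ we have $(1\wedge|\delta\xi|)\big(\delta_j\wedge(\theta|\xi|)^{-1}\big)\le\delta_j\wedge(\delta/\theta)$. Also $\sum_{\mathbf c'}\psi^2_{\mathbf c'}\le C$ and $\delta=\delta_1\wedge(\delta/\theta)$. Insert these bounds in \eqref{eq:bessel} and sum over $\mathbf c'$.
\epr

\subsection{Two approximation lemmas.} Let $g\circ\Phi\in\bF_\vartheta$ and $\beta_d<b$. The support of $g$ has bounded measure and $r_j\ge2$. By the H\"older and Marchaud inequalities \cite[Chapter 2]{DL},
\begin{equation}\label{eq:moduli}
\|\Delta^b_{y,j}g\|_2\le C|y|^{\beta_j}\quad(y\in\bR),\qquad \|g(\cdot+u)-g\|_2\le C|u|^\alpha\quad(u\in\bR^d),
\end{equation}
for any fixed $\alpha\in(0,1)$ with $\alpha\le\beta_1$.

\begin{lemma}\label{lem:displace}
Let $E\subset\bR^d$ and $T_1,T_2:E\to\bR^d$ be measurable. Suppose that $|T_1-T_2|\le\varrho$ and that $\int_E\varphi\circ T_i\le K\int\varphi$ for all $\varphi\ge0$ and $i=1,2$. Then
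$$
\|g\circ T_1-g\circ T_2\|_{\bL_2(E)}\le C\sqrt K\sup_{|u|\le2\varrho}\|g(\cdot+u)-g\|_2 .
$$
\end{lemma}

\para{Proof.} Let $\varphi(z)$ be the average of $|g(z+u)-g(z)|^2$ over $|u|\le2\varrho$. Average the inequality
$$
|g(T_1x)-g(T_2x)|^2\le2|g(T_1x)-g(y)|^2+2|g(y)-g(T_2x)|^2
$$
over the ball $|y-T_1x|\le\varrho$. The right-hand side becomes at most $2^{d+1}[\varphi(T_1x)+\varphi(T_2x)]$. Now integrate over $x\in E$.
\epr

\begin{lemma}\label{lem:poly}
Let $\delta_j=\e^{1/\beta_j}$. Consider a family of boxes $R^*$ with sides at most $K\delta_j$, such that no point lies in more than $K$ of them. There are polynomials $P_{R^*}$, of degree less than $b$ in each variable, such that
$$
\sum_{R^*}\|g-P_{R^*}\|^2_{\bL_2(R^*)}\le C(K)\,\e^2 .
$$
\end{lemma}

\para{Proof.} Let $\mathcal S_j$ be the Steklov mean of order $b$ and scale $\delta_j$ in the $j$-th variable \cite[Chapter 6, proof of Theorem 2.4]{DL}. These convolution operators commute, are uniformly bounded on $\bL_2$, and satisfy
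$$
\|g-\mathcal S_jg\|_2+\delta_j^b\|\partial_j^b\mathcal S_jg\|_2\le C\sup_{|y|\le\delta_j}\|\Delta^b_{y,j}g\|_2\le C\e .
$$
So $G=\mathcal S_1\cdots\mathcal S_dg$ satisfies $\|g-G\|_2\le C\e$ and $\delta_j^b\|\partial^b_jG\|_2\le C\e$.

On $R^*$ let $\mathcal P_j$ be the orthogonal projection onto functions that are polynomials of degree less than $b$ in $z_j$. Put $P_{R^*}=\mathcal P_1\cdots\mathcal P_dG$. By telescoping and Taylor's formula in one variable,
$$
\|G-P_{R^*}\|_{\bL_2(R^*)}\le\sum_j\|G-\mathcal P_jG\|_{\bL_2(R^*)}\le C\sum_j(K\delta_j)^b\|\partial_j^bG\|_{\bL_2(R^*)}.
$$
Square this inequality and sum over the boxes.
\epr

\subsection{Proof of Proposition \ref{prop:bias}.} Let $\Theta=\Phi\circ\Psi^{-1}$. Let $R$ run over the boxes that correspond to cells, and let $E$ be their union. By a change of variables,
\begin{equation}\label{eq:bias}
B^2_{\Psi,\vec h}(f)\le M^d\sum_R\ \inf_{\deg P\le db^2}\|g\circ\Theta-P\|^2_{\bL_2(R)} .
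\end{equation}

\step1 In case (b), $|\Theta(z)-z|\le\delta_1$ on $E$. Lemma \ref{lem:displace} and \eqref{eq:moduli}, with $\alpha=\beta_1$, give $\|g\circ\Theta-g\|_{\bL_2(E)}\le C\e$. It remains to apply Lemma \ref{lem:poly} to the boxes $R$.

\step2 In case (a), $\|\nabla\Theta-\mathrm{Id}\|\le\delta_1/(4t)\le1/4$ on $E$. By the chain rule, $\Theta\in\bD_{\gamma_n}(C)$. Let $T_R$ be the Taylor polynomial of $\Theta$ of degree $\lceil\gamma\rceil-1$ at the centre $z_R$ of $R$. Since $t^{\gamma_n}\le Ct^\gamma$, we have on $R$
$$
|T_R-\Theta|\le Ct^\gamma\le C\delta_1,\qquad \|\nabla T_R-\mathrm{Id}\|\le\tfrac14+Ct^{\gamma-1}\le\tfrac12,
$$
provided $\e_0$ is small. So $T_R$ is injective on $R$, with Jacobian at least $2^{-d}$.

For $z\in R$ we also have $|\Theta(z)-\Theta(z_R)-(z-z_R)|\le\sqrt d\,\delta_1$. Every side of $R$ is at least $\delta_1/2$. Hence, for a constant $K$, both $\Theta(R)$ and $T_R(R)$ lie in the box
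$$
R^*=\Theta(z_R)+K(\overline R-z_R).
$$
These boxes have bounded overlap. Indeed, if $y\in R^*$, then $\Theta(R)$ lies in the box with centre $y$ and sides $2Kh_j$. The sets $\Theta(R)$ are disjoint and have volume at least $M^{-2d}\prod_jh_j$. So $y$ lies in at most $(2KM^2)^d$ of the boxes $R^*$.

\step3 Define $T$ on $E$ by $T=T_R$ on each $R$. By step $2^0$, $\int_E\varphi\circ T\le C\int\varphi$ for all $\varphi\ge0$. Take $\alpha=\beta_1$ if $\beta_1<1$, and $\alpha=\beta_d/\gamma$ otherwise. By \eqref{eq:A} this value is allowed in \eqref{eq:moduli}. In the first case $t\le\delta_1^{1/\gamma}$ gives $t^{\gamma\alpha}\le\e$. In the second case $t\le\delta_d$ gives the same. By Lemma \ref{lem:displace},
$$
\|g\circ\Theta-g\circ T\|_{\bL_2(E)}\le C\e .
$$
By Lemma \ref{lem:poly},
$$
\sum_R\|g\circ T_R-P_{R^*}\circ T_R\|^2_{\bL_2(R)}\le2^d\sum_R\|g-P_{R^*}\|^2_{\bL_2(R^*)}\le C\e^2 .
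$$
Each $P_{R^*}\circ T_R$ is a polynomial of degree at most $db^2$. The proposition follows from \eqref{eq:bias}.
\epr

\begin{thebibliography}{99}
\bibitem{ADD} S. Ammous, J. Dedecker and C. Duval (2023). Adaptive directional estimator of the density in $\bR^d$ for independent and mixing sequences. arXiv:2305.13572.
\bibitem{ACHZ} E. Arias-Castro, E. J. Cand\`es, H. Helgason and O. Zeitouni (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36.
\bibitem{BB} Y. Baraud and L. Birg\'e (2014). Estimating composite functions by model selection. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 50. arXiv:1102.2818.
\bibitem{BRR} C. Berenfeld, P. Rosa and J. Rousseau (2022). Estimating a density near an unknown manifold: a Bayesian nonparametric approach. arXiv:2205.15717.
\bibitem{Berman} S. M. Berman (1973). Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23.
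\bibitem{BR} P. J. Bickel and Y. Ritov (1988). Estimating integrated squared density derivatives: sharp best order of convergence estimates. \emph{Sankhy\=a Ser. A} 50.
\bibitem{BM} L. Birg\'e and P. Massart (1995). Estimation of integral functionals of a density. \emph{Ann. Statist.} 23.
\bibitem{CGL1} G. Cleanthous, A. G. Georgiadis and O. V. Lepski (2024). Adaptive estimation of $\bL_2$-norm of a probability density and related topics I. Lower bounds. arXiv:2405.16515.
\bibitem{CGL2} G. Cleanthous, A. G. Georgiadis and O. V. Lepski (2024). Adaptive estimation of the $\bL_2$-norm of a probability density and related topics II. Upper bounds via the oracle approach. arXiv:2405.16527.
\bibitem{DL} R. A. DeVore and G. G. Lorentz (1993). \emph{Constructive Approximation}. Springer.
\bibitem{EL} S. Efromovich and M. Low (1996). On optimal adaptive estimation of a quadratic functional. \emph{Ann. Statist.} 24.
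\bibitem{GLZ} E. Gin\'e, R. Lata{\l}a and J. Zinn (2000). Exponential and moment inequalities for $U$-statistics. In \emph{High Dimensional Probability II}. Birkh\"auser.
\bibitem{GL1} A. Goldenshluger and O. V. Lepski (2022). Minimax estimation of norms of a probability density: I. Lower bounds. \emph{Bernoulli} 28. arXiv:2008.10979.
\bibitem{GL2} A. Goldenshluger and O. V. Lepski (2022). Minimax estimation of norms of a probability density: II. Rate-optimal estimation procedures. \emph{Bernoulli} 28. arXiv:2008.10987.
\bibitem{IS} Yu. I. Ingster and I. A. Suslina (2003). \emph{Nonparametric Goodness-of-Fit Testing under Gaussian Models}. Springer.
\bibitem{JLT} A. B. Juditsky, O. V. Lepski and A. B. Tsybakov (2009). Nonparametric estimation of composite functions. \emph{Ann. Statist.} 37.
\bibitem{KL} G. Kutyniok and D. Labate (2009). Resolution of the wavefront set using continuous shearlets. \emph{Trans. Amer. Math. Soc.} 361.
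\bibitem{L96} B. Laurent (1996). Efficient estimation of integral functionals of a density. \emph{Ann. Statist.} 24.
\bibitem{L05} B. Laurent (2005). Adaptive estimation of a quadratic functional of a density by model selection. \emph{ESAIM Probab. Stat.} 9.
\bibitem{LM} B. Laurent and P. Massart (2000). Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28.
\bibitem{LR} O. V. Lepski and G. Rebelles (2020). Structural adaptation in the density model. arXiv:2002.10850.
\bibitem{Pitt} L. D. Pitt (1978). Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.} 27.
\bibitem{RB} P. Reynaud-Bouret (2003). Adaptive estimation of the intensity of inhomogeneous Poisson processes via concentration inequalities. \emph{Probab. Theory Related Fields} 126.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
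\bibitem{YB} Y. Yang and A. Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.
\end{thebibliography}

\end{document}
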